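# Unconditional constants of samplets on random data sites

Claude

*Autonomous unpublished manuscript*

**Abstract.** On independent random data sites, the samplets of any fixed level converge to multiwavelets, and these multiwavelets are unconditional in $L^p$. We ask whether the complete samplet basis shares this stability. It does not, and we determine by how much it fails. Consider $N$ sites, a dyadic cluster tree and vanishing moments up to degree $k\ge1$, and let $\theta=|1/p-1/2|>0$. Almost surely, the unconditional constant is asymptotic to $(2k\log N/\log\log N)^\theta$ for the best choice of the QR decompositions in the construction, and to $(2k\log N/\log\log\log N)^\theta$ for the worst. Householder's algorithm gives the worst order. One small eigenvalue problem per cluster restores the optimum, including its constant. In contrast, the expansion of every fixed $L^p$ function is unconditionally bounded in expectation, uniformly in $N$.

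## 1. Introduction

Thresholding, shrinkage and adaptive coarsening all multiply the coefficients of a signal by numbers of modulus at most one. For an orthonormal basis, such an operation cannot increase the $L^2$-norm. The largest factor by which it can increase the $L^p$-norm is the unconditional constant of the basis. Wavelet methods owe much of their use outside of $L^2$ to the finiteness of this constant.

For Haar systems, finiteness holds for every measure by Burkholder's theorem [4]. Alpert's multiwavelets [1] have more vanishing moments and also exist for every measure [14]. Their $L^p$ theory for doubling measures is due to Sawyer and Wick, see [15, Lemma 9]. The result closest to ours is by Gulgowski, Kamont and Passenbrunner [8]. They prove unconditionality on binary partitions, for every choice of orthonormal bases in the detail spaces, provided that a Remez inequality holds uniformly on all cells.

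Samplets [10], which build on [2, 18], are the counterpart of these bases on scattered data. Giacchi, Multerer and Quizi [6] showed that samplets on independent random sites converge to multiwavelets when the depth of the tree is fixed. If the sampling density is bounded above and below, the limit is unconditional by [8]. In computations, however, the tree is refined until its leaves have bounded size, so that almost all samplets lie beyond any fixed depth.

We study whether this complete basis inherits the stability of its limit. The hypothesis of [8] turns out to fail, and the usual estimates for random least squares [5] control all clusters simultaneously only when they contain at least of the order of $\log N$ sites. The answer is decided by rare clusters just below that size. Our results are the following.

- We bound the unconditional constant for arbitrary sites and trees by a power of the coherence of the clusters. The power is optimal for an explicit choice of samplets, which we call doubly orthogonal.
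- For dyadic trees on random sites, we find the exact almost sure asymptotics of the smallest and the largest unconditional constant among all samplet bases. The two have different orders. Neither depends on the dimension or on the density.
- We show that doubly orthogonal samplets attain the smallest constant asymptotically, whereas Householder samplets come within a factor $4/(3\sqrt3)$ of the largest.
- We find the order of growth for the cardinality balanced trees of [10].
- We prove a bound without any growth for signals that are chosen independently of the sites.

Section 2 fixes the notation and Section 3 contains the deterministic estimates. The main result, Theorem 4.1, is stated and proved in Section 4. Fixed signals are treated in Section 5, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Data sites and cluster trees

Let $D=[0,1]^d$ and let $\mathbb P$ be a probability measure on $D$ whose density satisfies $0<\rho_-\le\rho\le\rho_+<\infty$. Let $\boldsymbol x_1,\boldsymbol x_2,\ldots$ be independent with law $\mathbb P$, and put $X_N:=\{\boldsymbol x_1,\ldots,\boldsymbol x_N\}$. We fix a degree $k\ge1$ and a leaf size $n_0\ge1$. The space $\mathcal P_k$ of polynomials of total degree at most $k$ has dimension $m$. Its monomials are taken in graded lexicographic order, so that $x_d^k$ comes last. The letters $c,C$ denote positive constants that depend only on the fixed parameters.

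A *cluster tree* for a finite set $X$ has root $X$. Each cluster with more than $n_0$ points is the disjoint union of two nonempty children, and all other clusters are leaves. A *box* is a product of intervals, and a *box tree* is a cluster tree whose clusters are intersections of $X$ with boxes. We consider two examples.

- The *dyadic tree*, as in [6]. Fix a deterministic hierarchy of cells, starting from $D$, in which every cell is cut into a first and a second half of equal volume, perpendicular to one of the axes. The clusters are the nonempty intersections of $X_N$ with the cells, down to the leaf size. Repeated sets are identified.
- The *balanced tree*, as in [10]. A cluster $\tau$ is cut perpendicular to the longest edge of its bounding box into parts with $\lfloor|\tau|/2\rfloor$ and $\lceil|\tau|/2\rceil$ points.

### 2.2. Samplet bases

We identify signed measures on $X$ with their coefficient vectors. The inner product $(\cdot,\cdot)$ and the norms $\|\cdot\|_p$ refer to the counting measure. We also write $\|\cdot\|_p$ for operator norms, which do not change if the counting measure is replaced by the empirical measure $\widehat{\mathbb P}_N$. The symbol $1_\tau$ denotes both the indicator of $\tau$ and multiplication by it.

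For $\tau\subset X$, let $V_\tau:=\{g1_\tau:g\in\mathcal P_k\}$ and let $P_\tau$ be the orthogonal projection onto $V_\tau$. The *detail space* of a cluster with children $\tau_1,\tau_2$ is
$$S_\tau:=(V_{\tau_1}\oplus V_{\tau_2})\ominus V_\tau .$$
For a leaf, it is $S_\tau:=\ell^2(\tau)\ominus V_\tau$. Summing over a cluster $\tau$ and its descendants gives
$$\ell^2(\tau)=V_\tau\oplus\bigoplus_{\nu\subseteq\tau}S_\nu. \tag{2.1}$$
A *samplet basis* $\Sigma$ is a union of orthonormal bases of $V_X$ and of all $S_\tau$.

Almost surely, every set of at least $m$ sites is unisolvent for $\mathcal P_k$, and $V_\tau=\ell^2(\tau)$ for smaller sets. The algorithm in [6, 10] expands the monomials on $\tau$ in the scaling distributions of the children, or in the Dirac measures at a leaf. It then computes a QR decomposition of the resulting matrix. The first $m$ columns of the orthogonal factor represent the *scaling distributions* $\varphi^\tau_1,\ldots,\varphi^\tau_m$. Up to signs, these arise from the monomials on $\tau$ by the Gram–Schmidt process.

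The remaining columns represent the samplets of $\tau$. They are not unique, since every orthonormal basis of $S_\tau$ gives a QR decomposition. We speak of a *Householder basis* if the orthogonal factors are computed by Householder reflections without pivoting, with any sign convention.

### 2.3. Multipliers and coherence

A *multiplier* of $\Sigma$ is an operator
$$Tf=\sum_{\sigma\in\Sigma}\omega_\sigma(f,\sigma)\sigma,\qquad \omega_\sigma\in[-1,1].$$
We write $T_\tau$ for the part of this sum that belongs to $S_\tau$. The *unconditional constant* is
$$U_p(\Sigma):=\max_T\|T\|_p .$$
Multipliers are symmetric, so $U_p=U_{p'}$ for conjugate exponents. Throughout,
$$\theta:=|1/p-1/2| .$$
By Hölder's inequality, an operator $A$ on a set of $n$ points satisfies
$$\|A\|_p\le n^\theta\|A\|_2. \tag{2.2}$$

The *coherence* of a finite set $\tau$ is
$$\kappa_\tau:=|\tau|\max_{\boldsymbol x\in\tau}\|P_\tau\delta_{\boldsymbol x}\|_2^2=|\tau|\max_{0\ne g\in V_\tau}\frac{\|g\|_\infty^2}{\|g\|_2^2}.$$
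It lies in $[1,|\tau|]$ and is invariant under affine bijections. The definition gives
$$\|P_\tau f\|_2\le\Big(\frac{\kappa_\tau}{|\tau|}\Big)^{1/2}\|f\|_1,\qquad \|P_\tau f\|_\infty\le\frac{\kappa_\tau}{|\tau|}\|f\|_1. \tag{2.3}$$

## 3. Stability for arbitrary data sites

In this section, $X$ and its cluster tree are arbitrary. The parent of a cluster $\nu$ is denoted by $\hat\nu$ and its sibling by $\nu'$.

### 3.1. Doubly orthogonal samplets

The choice of the basis of $S_\tau$ matters through the mass that $T_\tau$ can move from one child to the other. For a non-leaf cluster $\tau$, let
$$\gamma_\tau:=\max\|1_{\nu'}T_\tau\delta_{\boldsymbol x}\|_1^2,$$
where the maximum runs over all multipliers $T$, both children $\nu$ and all $\boldsymbol x\in\nu$.

**Definition 3.1.** A samplet basis is *doubly orthogonal* if, for each non-leaf cluster $\tau$, the restrictions of the samplets of $\tau$ to the first child are pairwise orthogonal.

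The restrictions to the second child are then orthogonal as well. The idea is that of the doubly orthogonal functions in [16] and of the CS decomposition [13].

Such a basis always exists. Start from any orthonormal basis $(\sigma_i)$ of $S_\tau$ and transform it by an orthogonal matrix that diagonalizes $[(1_{\tau_1}\sigma_i,\sigma_j)]_{i,j}$. This matrix has size at most $m$, so the additional cost for the whole tree is $O(|X|)$.

**Lemma 3.2.** *For a doubly orthogonal basis, $\gamma_\tau\le\kappa_\tau$. For an arbitrary samplet basis,*
$$\gamma_\tau\le\max_{\nu\in\{\tau_1,\tau_2\}}\kappa_\nu\min\{\kappa_\tau,|\tau|/|\nu|\}.$$

*Proof.* Let the basis be doubly orthogonal and write $\sigma_i=u_i+v_i$ with $u_i\in V_{\tau_1}$ and $v_i\in V_{\tau_2}$. Only indices with $u_i\neq0$ and $v_i\ne0$ contribute to $1_{\nu'}T_\tau\delta_{\boldsymbol x}$. For these, put
$$g_i:=\frac{\|v_i\|_2}{\|u_i\|_2}u_i-\frac{\|u_i\|_2}{\|v_i\|_2}v_i .$$
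The $g_i$ are orthonormal, lie in $V_{\tau_1}\oplus V_{\tau_2}$ and are orthogonal to every $\sigma_j$. Hence they belong to $V_\tau$. If $\boldsymbol x$ and $\boldsymbol y$ lie in different children, then $\sigma_i(\boldsymbol x)\sigma_i(\boldsymbol y)=-g_i(\boldsymbol x)g_i(\boldsymbol y)$. Therefore
$$\|1_{\nu'}T_\tau\delta_{\boldsymbol x}\|_1^2\le|\tau|\,\Big\|\sum_i\omega_ig_i(\boldsymbol x)g_i\Big\|_2^2\le|\tau|\sum_ig_i(\boldsymbol x)^2\le\kappa_\tau .$$

For an arbitrary basis, let $\sigma:=T_\tau\delta_{\boldsymbol x}=T_\tau P_\nu\delta_{\boldsymbol x}$, so that $\|\sigma\|_2^2\le\kappa_\nu/|\nu|$. As in [8, Lemma 4.3], we test $\sigma$ with an element $g\in V_\tau$ that agrees with $\sigma$ on $\nu'$. Put
$$\alpha:=\|1_\nu\sigma\|_2^2,\qquad \alpha':=\|1_{\nu'}\sigma\|_2^2,\qquad G:=\|1_\nu g\|_2^2,\qquad \beta:=\kappa_\tau|\nu|/|\tau| .$$
From $(\sigma,g)=0$ we get $\alpha'^2\le\alpha G$, and the definition of $\kappa_\tau$ gives $G\le\beta(G+\alpha')$. If $\beta<1$, these inequalities imply $(1-\beta)\alpha'\le\beta\alpha$. In all cases, $\alpha'\le\min\{\beta,1\}\|\sigma\|_2^2$. The claim follows from $\|1_{\nu'}\sigma\|_1^2\le|\tau|\alpha'$. ∎

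### 3.2. A multiplier estimate

To obtain exact constants later, we separate the diagonal blocks of small clusters from the rest of a multiplier. Nothing is assumed about the coherence of these small clusters.

**Theorem 3.3.** *Let $\mathcal A$ be a nonempty set of non-leaf clusters that is closed under taking parents. Let $\mathcal B$ be the partition of $X$ into the clusters $\nu\notin\mathcal A$ with $\hat\nu\in\mathcal A$. If $\kappa_\tau,\gamma_\tau\le K$ for all $\tau\in\mathcal A$, then every multiplier satisfies*
$$\Big\|T-\sum_{\nu\in\mathcal B}1_\nu T1_\nu\Big\|_p\le C_pK^\theta,\qquad 1<p<\infty,$$
*where $C_p$ depends only on $p$.*

The proof uses a decomposition of Gundy type, compare [8, 9]. Passing from a stopping cluster to its parent is a device from [11].

*Proof.* Denote the operator on the left by $T^\circ$. It is symmetric and $\|T^\circ\|_2\le2$. We prove a weak type $(1,1)$ estimate.

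Let $f$ be supported in a cluster $\nu\neq X$ and write
$$f=P_{\hat\nu}f+(P_\nu f-P_{\hat\nu}f)+(f-P_\nu f).$$
The second term is the component of $f$ in $S_{\hat\nu}$. By (2.1), $T$ maps the third term to a vector supported in $\nu$. Hence
$$1_{X\setminus\nu}Tf=TP_{\hat\nu}f-1_\nu TP_{\hat\nu}f+1_{\nu'}T_{\hat\nu}f. \tag{3.1}$$

Now let $f$ be arbitrary and $\lambda>0$. Call $\tau\in\mathcal A$ *heavy* if $\|1_\tau f\|_1>\lambda|\tau|$. The union $\Omega$ of the heavy clusters satisfies $|\Omega|\le\|f\|_1/\lambda$.

Suppose that the root is not heavy. Let $\mathcal C$ be the partition of $X$ into the maximal heavy clusters and the clusters of $\mathcal B$ outside $\Omega$. For each $\nu\in\mathcal C$, the parent $\hat\nu$ lies in $\mathcal A$ and is not heavy. With $f_\nu:=1_\nu f$, we have $T^\circ f_\nu=1_{X\setminus\nu}Tf_\nu$ on $X\setminus\Omega$. Thus (3.1) gives $T^\circ f=Th+v$ on $X\setminus\Omega$, where
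$$h:=\sum_{\nu\in\mathcal C}P_{\hat\nu}f_\nu,\qquad v:=\sum_{\nu\in\mathcal C}\big(1_{\nu'}T_{\hat\nu}f_\nu-1_\nu TP_{\hat\nu}f_\nu\big).$$
The definition of $\gamma_{\hat\nu}$, the Cauchy–Schwarz inequality and (2.3) yield $\|v\|_1\le2\sqrt K\|f\|_1$.

Two terms of $h$ have disjoint supports unless the parents are nested. If $\hat\mu\subseteq\hat\nu$, the restriction of $P_{\hat\nu}f_\nu$ to $\hat\mu$ lies in $V_{\hat\mu}$, so that
$$(P_{\hat\mu}f_\mu,P_{\hat\nu}f_\nu)=(f_\mu,P_{\hat\nu}f_\nu).$$
Summing over $\mu$ and using (2.3), we find
$$\|h\|_2^2\le2\sum_{\nu\in\mathcal C}\|1_{\hat\nu}f\|_1\frac K{|\hat\nu|}\|f_\nu\|_1\le2K\lambda\|f\|_1 .$$
For $t>0$ and $\lambda=t/\sqrt K$, Chebyshev's inequality now gives
$$|\{|T^\circ f|>t\}|\le\Big(\frac1\lambda+\frac{8K\lambda}{t^2}+\frac{4\sqrt K}t\Big)\|f\|_1=\frac{13\sqrt K}t\|f\|_1 .$$
This also holds if the root is heavy, since then $\Omega=X$.

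By the Marcinkiewicz theorem [7, Theorem 1.3.2], weak type $(1,1)$ and $(2,2)$ bounds $M_1$ and $M_2$ imply the bound $C_pM_1^{2/p-1}M_2^{2-2/p}$ on $\ell^p$ for $1<p<2$. This proves the claim for $p\le2$, and duality gives it for $p>2$. ∎

**Corollary 3.4.** *Let $b\ge n_0$. If $\kappa_\tau,\gamma_\tau\le K$ for all clusters with $|\tau|>b$, then*
$$U_p(\Sigma)\le b^\theta+C_pK^\theta .$$

*Proof.* Take $\mathcal A=\{\tau:|\tau|>b\}$ and apply (2.2) to the diagonal blocks. If $\mathcal A$ is empty, (2.2) alone suffices. ∎

With $\kappa:=\max_\tau\kappa_\tau$, we obtain $U_p\le n_0^\theta+C_p\kappa^\theta$ for doubly orthogonal bases and $U_p\le n_0^\theta+C_p\kappa^{2\theta}$ for all bases. Theorem 4.1 and (4.7) below show that the first exponent cannot be lowered and that the first bound fails for Householder bases.

**Remark 3.5.** The first $N$ Halton points, which are used in the experiments of [6], satisfy
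$$cN\operatorname{vol}(R)-1\le|X\cap R|\le C(N\operatorname{vol}(R)+1)$$
for all boxes $R\subset D$. Indeed, an elementary box of volume $v$ in the Halton bases contains $Nv$ points up to an error of at most one. Moreover, $R$ contains one such box, and is covered by $2^d$ such boxes, of volume comparable to its own.

A polynomial $g\in\mathcal P_k$ with $\sup_R|g|=1$ satisfies $|g|\ge1/2$ on a sub-box of volume $c\operatorname{vol}(R)$. Hence $\sum_{X\cap R}g^2\ge c|X\cap R|-C$, and $\kappa$ is bounded. On Halton points, all samplet bases on box trees therefore have uniformly bounded unconditional constants.

## 4. Asymptotics of the unconditional constants

We return to random sites and put
$$A_N:=\frac{2k\log N}{\log\log N},\qquad B_N:=\frac{2k\log N}{\log\log\log N}.$$

**Theorem 4.1.** *Let $1<p<\infty$ and $p\ne2$. Almost surely, the following statements hold as $N\to\infty$.*

*(i) On the dyadic tree,*
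$$\min_\Sigma U_p(\Sigma)=(1+o(1))A_N^\theta,$$
*and every doubly orthogonal basis has these asymptotics.*

*(ii) On the dyadic tree,*
$$\max_\Sigma U_p(\Sigma)=(1+o(1))B_N^\theta,$$
*and every Householder basis satisfies $U_p(\Sigma)\ge\big(\tfrac4{3\sqrt3}-o(1)\big)B_N^\theta$.*

*(iii) On the balanced tree, $cA_N^\theta\le U_p(\Sigma)\le CA_N^\theta$ for all samplet bases and all large $N$.*

*The upper bounds in (i) and (ii) hold simultaneously for all box trees.*

For the upper bounds, we estimate the coherence of all clusters at once. For the lower bounds, we construct degenerate clusters, show that they occur, and compute one Householder samplet explicitly.

### 4.1. Coherence of random clusters

The Remez inequality of Brudnyi and Ganzburg [3], see also [8, (2.4)], states that every $g\in\mathcal P_k$ with $\sup_D|g|=1$ satisfies
$$\operatorname{vol}\{\boldsymbol x\in D:|g(\boldsymbol x)|\le s\}\le4d\,s^{1/k},\qquad s>0.$$
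Integration gives
$$\int_De^{-tg^2}\,d\boldsymbol x\le4d\,t^{-1/(2k)},\qquad t>0. \tag{4.1}$$
The next lemma is a lower tail bound for empirical Gram matrices of the kind found in [12, 17]. We need the exact leading term $n/(2k)$ in the exponent, where [17] has $n/(4k)$.

**Lemma 4.2.** *Let $\boldsymbol y_1,\ldots,\boldsymbol y_n$ be independent and uniformly distributed in a box $R$, and let*
$$\eta:=\sup_{0\neq g\in\mathcal P_k}\frac{n\sup_R|g|^2}{\sum_ig(\boldsymbol y_i)^2}.$$
*Then the coherence of these points is at most $\eta$, and*
$$\Pr(\eta>t)\le C_0^n\,t^{-(n-mk)/(2k)},\qquad t\ge1 .$$
*With a larger $C_0$, the same holds for the law $\mathbb P(\cdot\,|R)$, where $R\subset D$.*

*Proof.* The first claim is clear. For the second, we may assume $R=D$. The unit sphere of $\mathcal P_k$ in the supremum norm has a $t^{-1/2}$-net with at most $(3\sqrt t)^m$ elements. If $\eta>t$, some element $g$ of the net satisfies $t\sum_ig(\boldsymbol y_i)^2\le4n$. For fixed $g$, this has probability at most $(4de^4t^{-1/(2k)})^n$ by Markov's inequality and (4.1). A union bound gives the estimate. Passing to $\mathbb P(\cdot\,|R)$ costs a factor $(\rho_+/\rho_-)^n$. ∎

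**Proposition 4.3.** *Let $0<\varepsilon\le1$. Almost surely, for all large $N$, every set $\tau=X_N\cap R$ with a box $R$ and $n:=|\tau|\ge2mk$ satisfies*
$$\kappa_\tau\le C_1N^{2k(1+\varepsilon)/(n-mk)} .$$

*Proof.* Let $M$ be a power of two. Call an $n$-tuple *bad* if its coherence exceeds $C_1M^{2k(1+\varepsilon)/(n-mk)}$, with $C_1\ge1$ to be chosen. Since $n-mk\ge n/2$, Lemma 4.2 shows that $n$ uniform points in any box are bad with probability at most
$$q_n:=\big(C_0C_1^{-1/(4k)}\big)^nM^{-1-\varepsilon}.$$

Suppose that the assertion fails for a given $n$ and some $N\in[M,2M)$. Then there is a set $I\subset\{1,\ldots,2M\}$ of size $n$ such that $(\boldsymbol x_i)_{i\in I}$ is bad and its bounding box contains no $\boldsymbol x_j$ with $j\le M$ and $j\notin I$. Let $p_n$ be the probability that such a set exists.

For $n>M/2$, we have $p_n\le2^{2M}\rho_+^nq_n\le(16\rho_+)^nq_n$. For $n\le M/2$,
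$$p_n\le\frac{(2M\rho_+)^n}{n!}\int_{D^n}1_{\rm bad}(y)\,e^{-\rho_-M\operatorname{vol}(R_y)/2}\,dy, \tag{4.2}$$
where $R_y=\prod_i[l_i,l_i+h_i]$ is the bounding box of the tuple $y$.

To decouple the two factors in the integral, we average over larger boxes. Consider the boxes $R=\prod_i[a_i,a_i+s_i]$ with $a\in[-1,1]^d$ and $s\in(0,3]^d$, and write $v:=s_1\cdots s_d$. Those with $a_i\in[l_i-h_i,l_i]$ and $s_i\in[2h_i,3h_i]$ contain $R_y$ and satisfy $v\le3^d\operatorname{vol}(R_y)$. They have mass at least $9^{-d}$ for the measure $v^{-2}\,da\,ds$. With $c:=3^{-d}\rho_-/2$, it follows for almost every $y$ that
$$e^{-\rho_-M\operatorname{vol}(R_y)/2}\le9^d\iint1_{R^n}(y)\,e^{-cMv}v^{-2}\,da\,ds .$$
The bad tuples in $R^n$ have measure at most $v^nq_n$. By Fubini's theorem, the integral in (4.2) is therefore at most
$$18^dq_n\int_{(0,3]^d}v^{n-2}e^{-cMv}\,ds\le18^dq_n\Big(\frac nc\Big)^nM^{-n+1+\varepsilon/2}\int_{(0,3]^d}v^{\varepsilon/2-1}\,ds .$$
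Here we used $v^\alpha e^{-cMv}\le(\alpha/(cM))^\alpha$ with $\alpha=n-1-\varepsilon/2$. The last integral is finite, and $n^n\le e^nn!$.

In both cases, $p_n\le C^nM^{1+\varepsilon/2}q_n$ with $C$ independent of $C_1$. For large $C_1$, this gives $\sum_np_n\le M^{-\varepsilon/2}$. The Borel–Cantelli lemma along the powers of two completes the proof. ∎

### 4.2. Clusters concentrated in a strip

Equality in (2.2) requires that a Dirac measure be mapped to a vector of constant modulus. We therefore start with an orthonormal polynomial of almost constant modulus.

Give the node $j/k$ the mass $2^{-k}\binom kj$, for $j=0,\ldots,k$. The polynomial that interpolates the values $(-1)^j$ has norm one. It is orthogonal to all polynomials of degree less than $k$, since their $k$-th differences vanish. Thus it is the $k$-th orthonormal polynomial of this measure, up to sign.

Now spread each atom uniformly over a short adjacent interval in $(0,1)$. The $k$-th orthonormal polynomial depends continuously on the moments. For given $\varepsilon>0$, we hence obtain a bounded probability density $q$ on $(0,1)$ whose $k$-th orthonormal polynomial $\pi(y)=ay^k+\cdots$, with $a>0$, satisfies
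$$|\pi|\le1+\varepsilon\quad\text{on }\{q>0\}.$$

Let $\mu$ be the measure on $(0,1)^d$ with density $q(y_d)$. Consider the $n$-tuples of distinct points in $\{q(y_d)>0\}$ whose empirical moments of degree at most $2k$ differ from those of $\mu$ by at most $n^{-1/3}$. By Chebyshev's inequality, they have $\mu^{\otimes n}$-measure at least $1/2$ for large $n$. An *$(n,w)$-strip* is the image of such a tuple under $\boldsymbol y\mapsto(y_1,\ldots,y_{d-1},wy_d)$. Since $q$ is bounded,
$$\operatorname{vol}\{(n,w)\text{-strips}\}\ge(cw)^n. \tag{4.3}$$

For a strip $Z$, put
$$\phi(\boldsymbol x):=\pi(x_d/w),\qquad z:=\phi1_Z/\|\phi1_Z\|_2\in V_Z .$$
The moment condition gives $\|\phi1_Z\|_2^2=(1+o(1))n$, and so $\|z\|_\infty\le(1+\varepsilon+o(1))n^{-1/2}$. For $1\le p<2$, every operator $T$ and every site $\boldsymbol x$, it follows that
$$\|T\|_p\ge\frac{|(T\delta_{\boldsymbol x},z)|}{\|z\|_{p'}}\ge\frac{|(T\delta_{\boldsymbol x},z)|}{1+\varepsilon+o(1)}\,n^\theta. \tag{4.4}$$

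**Lemma 4.4.** *Let $\tau$ be the disjoint union of an $(n,w)$-strip $Z$ and a nonempty set $Y\subset[0,2]^d$ with*
$$s:=\sum_{\boldsymbol x\in Y}x_d^{2k}\ge\frac{|Y|}{2d},\qquad\text{and put}\qquad\xi:=\frac{a^2s}{nw^{2k}} .$$
*Let $u=\pm\varphi_m^\tau$ have positive leading coefficient and write $P_\tau=P'+(\cdot,u)u$. Along any sequence with $n\to\infty$, $w\to0$ and $\xi w^2\to0$, we have, uniformly in $\boldsymbol x\in Y$,*
$$\|P'z\|_2\to0,\qquad\|P'\delta_{\boldsymbol x}\|_2\to0,\qquad|(\varphi_m^Z,z)|\to1,$$
$$(u,z)=\frac1{\sqrt{1+\xi}}+o(1),\qquad u(\boldsymbol x)=\sqrt{\frac\xi{1+\xi}}\,\frac{x_d^k}{\sqrt s}+o(1).$$

*Proof.* For large $n$, the moment condition makes $Z$ unisolvent. The operator $P'$ projects onto the span of the first $m-1$ monomials on $\tau$. Let $g$ be a polynomial in their span and put $\tilde g(\boldsymbol y):=g(y_1,\ldots,y_{d-1},wy_d)$. We normalize $g$ by $\|\tilde g\|_{L^2(\mu)}=1$, so that the coefficients of $\tilde g$ are bounded.

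The polynomial $\tilde g$ has degree less than $k$ in $y_d$. Hence it is orthogonal to $\pi(y_d)$ in $L^2(\mu)$, and $|g|\le Cw^{1-k}$ on $[0,2]^d$. With the moment condition, this gives, uniformly in $g$,
$$\|g1_Z\|_2^2=(1+o(1))n,\qquad(g,z)=o(\sqrt n),\qquad\|g1_Y\|_2^2\le C|Y|w^{2-2k}\le C\xi w^2n=o(n).$$
Consequently $\|P'z\|_2\to0$, $\|P'1_Y\|_2\to0$ and $|(\varphi_m^Z,z)|\to1$.

Regard $\phi=\phi1_Z+\phi1_Y$ as an element of $V_\tau$. The first two limits give $\|P'\phi\|_2=o(\|\phi\|_2)$, and therefore $\big\|u-\phi/\|\phi\|_2\big\|_2\to0$. On $Y$, we have $\phi(\boldsymbol x)=aw^{-k}(x_d^k+O(w))$. Thus
$$\|\phi1_Y\|_2^2=(1+o(1))\xi n,\qquad\|\phi\|_2^2=(1+o(1))(1+\xi)n,$$
and the two remaining formulas follow. ∎

We use two kinds of configurations, illustrating the cases of a single outlier and of a small degenerate child.

*Type* $\mathrm I(n,\xi_0)$, with $\xi_0\in\{1,\log n\}$. This is an $(n,w)$-strip with $w^{2k}=a^2/(\xi_0n)$, together with one point $\boldsymbol x_0\in(0,1)^{d-1}\times(1-1/n,1)$. Lemma 4.4 applies with $Y=\{\boldsymbol x_0\}$ and $\xi=(1+o(1))\xi_0$. It yields
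$$(P_\tau\delta_{\boldsymbol x_0},z)\to\tfrac12\quad\text{if }\xi_0=1,\qquad\|u-\delta_{\boldsymbol x_0}\|_2\to0\quad\text{if }\xi_0=\log n. \tag{4.5}$$
By (4.3), the tuples of this type have Lebesgue measure at least
$$\exp\Big(-(1+o(1))\frac{n\log n}{2k}\Big).$$

*Type* $\mathrm{II}(n,\xi_0)$, with $\xi_0\in\{2,\log\log n\}$. Put $r:=\lfloor n/\log n\rfloor$. Let $Y\subset(1,2)^d$ be a configuration of type $\mathrm I(r,\log r)$, translated by $(1,\ldots,1)$, and let $\boldsymbol x_0\in Y$ be its distinguished point. Add an $(n,w)$-strip $Z\subset(0,1)^d$ with $w^{2k}=a^2r/(\xi_0n)$.

Here $s=(1+o(1))r$, so that $\xi=(1+o(1))\xi_0$ and $\xi w^2\to0$. Lemma 4.4 for $\tau=Y\cup Z$, and (4.5) for $Y$, give
$$|\varphi_m^Y(\boldsymbol x_0)|\to1,\qquad\|P_\tau\delta_{\boldsymbol x_0}\|_2\to0,\qquad\Big\|P_\tau z-\frac u{\sqrt{1+\xi_0}}\Big\|_2\to0, \tag{4.6}$$
where $u$ and $z$ belong to $\tau$ and $Z$. Since $r\log r\le n$, the tuples of this type have measure at least
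$$\exp\Big(-(1+o(1))\frac{n\log\log n}{2k}\Big).$$

The difference between these two measures is the source of the two orders in Theorem 4.1.

**Lemma 4.5.** *Let $R_0$ be $[0,1]^d$ or $[0,2]^d$. For each cell of the dyadic hierarchy, fix an affine bijection of its closure onto $R_0$. Let $E_N\subset R_0^n$ have Lebesgue measure at least $N^{-1+\varepsilon}$, where $1\le n=o(\log N)$. Almost surely, for all large $N$, there is a cell that contains exactly $n$ sites of $X_N$, and their images form a tuple of $E_N$ in some order.*

*Proof.* Choose the level $j$ with $\ell:=N2^{-j}\in[n,2n)$. First replace $X_N$ by a Poisson process of intensity $N\rho$. The cells of level $j$ then succeed independently, each with probability at least
$$e^{-\rho_+\ell}\frac{(2^{-d}\rho_-\ell)^n}{n!}\operatorname{vol}(E_N)\ge e^{-Cn}N^{-1+\varepsilon}.$$
There are at least $N/(2n)$ cells, so all of them fail with probability at most $\exp(-N^{\varepsilon-o(1)})$. Conditioning on a total of $N$ points gives the law of $X_N$ and multiplies this bound by at most $C\sqrt N$. The result is summable in $N$. ∎

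### 4.3. The last Householder samplet

**Lemma 4.6.** *Let both children of $\tau$ be unisolvent. In a Householder basis, put $e:=\varphi_m^{\tau_1}$, $e':=\varphi_m^{\tau_2}$ and $u:=\varphi_m^\tau$, with the signs produced by the algorithm. Then the last samplet of $\tau$ is*
$$\sigma=e'-\frac{(e',u)}{1-(e,u)}\,(u-e).$$

*Proof.* Identify $V_{\tau_1}\oplus V_{\tau_2}$ with $\mathbb R^{2m}$ by means of the scaling distributions. Then $e$ and $e'$ are the unit vectors with indices $m$ and $2m$. The matrix to be factorized consists of two stacked upper triangular $m\times m$ blocks.

By induction on $i$, the $i$-th reflection $H_i$ acts only on the rows $i,m+1,\ldots,m+i$. Indeed, the other rows below the $i$-th have not yet been changed, and so they vanish in column $i$. Thus $H:=H_1\cdots H_{m-1}$ fixes $e$ and $e'$.

The orthogonal factor is $Q=HH_m=GH$ with $G:=HH_mH^\intercal$. We obtain $Ge=Qe=u$ and $Ge'=Qe'=\sigma$. Since $u$ does not vanish identically on $\tau_2$, we have $u\ne e$. Hence $G$ is the reflection along $u-e$. The formula follows from $(e,e')=0$ and $\|u-e\|_2^2=2-2(e,u)$. ∎

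### 4.4. Proof of the main result

*Proof of Theorem 4.1.* By duality, we may assume $p<2$. We fix $\varepsilon\in(0,1/2)$ and let it tend to zero along a sequence at the end.

*Upper bounds.* Choose $\beta$ with $(1+\varepsilon)/(1+2\varepsilon)<\beta<1$. By Proposition 4.3, almost surely for large $N$, every cluster of every box tree satisfies
$$\begin{aligned}
\kappa_\tau&\le(\log N)^\beta&&\text{if }|\tau|>(1+2\varepsilon)A_N,\\
\kappa_\tau&\le(\log\log N)^\beta&&\text{if }|\tau|>(1+2\varepsilon)B_N,\\
\kappa_\tau&\le(1+2\varepsilon)A_N&&\text{in all cases.}
\end{aligned} \tag{4.7}$$
The third line follows from the first and from $\kappa_\tau\le|\tau|$. We combine Lemma 3.2 with Corollary 3.4 as follows.

- For doubly orthogonal bases, take $b=(1+2\varepsilon)A_N$ and $K=(\log N)^\beta=o(A_N)$.
- For arbitrary bases, take $b=(1+2\varepsilon)B_N$ and $K=2A_N(\log\log N)^\beta=o(B_N)$.
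- On the balanced tree, $|\hat\nu|/|\nu|\le3$, so we may take $b=n_0$ and $K=6A_N$.

This proves all upper bounds.

*Lower bound in (i).* We use Lemma 4.5 with maps that act on each coordinate separately. Such a map turns each monomial into a nonzero multiple of itself plus terms of lower degree. It therefore preserves the spaces $V_\tau$ and, up to signs, the scaling distributions.

For $n=\lfloor(1-2\varepsilon)A_N\rfloor$, the tuples of type $\mathrm I(n,1)$ have measure at least $N^{-1+2\varepsilon-o(1)}$. Hence, almost surely for large $N$, some cluster $\tau$ is of this type. By (2.1),
$$T:=I-2(1_\tau-P_\tau) \tag{4.8}$$
is a multiplier of every samplet basis. By (4.5), we have $(T\delta_{\boldsymbol x_0},z)=2(P_\tau\delta_{\boldsymbol x_0},z)\to1$. Now (4.4) gives the claim.

*Lower bounds in (ii).* Let $n=\lfloor(1-2\varepsilon)B_N\rfloor$. The tuples of type $\mathrm{II}(n,\xi_0)$ have measure at least $N^{-1+2\varepsilon-o(1)}$. Map each cell onto $[0,2]^d$, reflecting the coordinate of its cut if necessary, so that the image of its first half contains $(1,2)^d$. For both values of $\xi_0$, Lemma 4.5 provides a cluster $\tau$ of type $\mathrm{II}(n,\xi_0)$ with children $\tau_1=Y$ and $\tau_2=Z$.

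Changing the sign of a single samplet $\sigma$ gives the multiplier $T=I-2(\cdot,\sigma)\sigma$, for which
$$|(T\delta_{\boldsymbol x_0},z)|=2|\sigma(\boldsymbol x_0)|\,|(\sigma,z)|. \tag{4.9}$$

First let $\xi_0=\log\log n$. By (4.6), the unit vector $v:=(\varphi_m^Y+z)/\sqrt2\in V_{\tau_1}\oplus V_{\tau_2}$ satisfies $\|P_\tau v\|_2\to0$. Normalizing $v-P_\tau v$ gives a unit vector $\sigma\in S_\tau$ with $\|\sigma-v\|_2\to0$. It belongs to some samplet basis, and (4.9) tends to $1$.

Next let $\xi_0=2$ and take $\sigma,e,e',u$ from Lemma 4.6. By (4.6) and Lemma 4.4,
$$|e(\boldsymbol x_0)|\to1,\quad u(\boldsymbol x_0)\to0,\quad(e,u)\to0,\quad|(e',z)|\to1,\quad|(e',u)|\to1/\sqrt3 .$$
Hence $|\sigma(\boldsymbol x_0)|\to1/\sqrt3$ and $|(\sigma,z)|\to2/3$, so that (4.9) tends to $4/(3\sqrt3)$. In both cases, (4.4) gives the claim.

*Lower bound in (iii).* Choose the level $j$ with $N2^{-j}\in[A_N/4,A_N/2)$. Its clusters have $N2^{-j}$ points, up to rounding. Condition on their index sets, and on the indices and positions of the sites that lie on the boundary of their cluster's bounding box.

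Moving the other sites within the interiors of their boxes changes no bounding box on the levels up to $j$. The boxes of siblings stay separated, so no cut changes either. Hence these interior sites are conditionally independent, and each has the law $\mathbb P$ conditioned on its box.

Map each bounding box of level $j$ onto $[0,1]^d$ and let $Y$ be the set of its boundary sites. Almost surely $|Y|\le2d$, and some $\boldsymbol x_0\in Y$ has last coordinate $1$. Thus $1\le s\le2d$. Let $n$ be the number of interior sites and choose $w$ such that $\xi=1$. By (4.3), the interior sites form an $(n,w)$-strip with conditional probability at least $(cw)^n\ge N^{-1/2-o(1)}$.

There are $N^{1-o(1)}$ clusters on this level. By the Borel–Cantelli lemma, almost surely for large $N$, one of them has this form. For the multiplier (4.8), Lemma 4.4 gives $(T\delta_{\boldsymbol x_0},z)=s^{-1/2}+o(1)$, and (4.4) completes the proof. ∎

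The same clusters determine the Lebesgue constants of local least squares approximation, including the endpoint exponents.

**Corollary 4.7.** *Let $1\le p\le\infty$ and $p\ne2$. On the dyadic tree, almost surely,*
$$\max_\tau\|P_\tau\|_p=\big(\tfrac12+o(1)\big)A_N^\theta .$$

*Proof.* The lower bound follows from (4.4) and (4.5) for the cluster of type $\mathrm I(n,1)$ found above. Since $2P_\tau-1_\tau$ is orthogonal on $\ell^2(\tau)$, (2.2) gives $\|P_\tau\|_p\le(1+|\tau|^\theta)/2$. We use this for $|\tau|\le(1+2\varepsilon)A_N$. For larger clusters, (2.3) gives $\|P_\tau\|_1\le\kappa_\tau^{1/2}$. Interpolation, duality and (4.7) then yield $\|P_\tau\|_p\le\kappa_\tau^\theta=o(A_N^\theta)$. ∎

## 5. Stability for fixed signals

The signals that exhibit the growth in Theorem 4.1 depend on the sites. We show that this dependence is necessary, even if the basis and the multiplier may depend on both the sites and the signal, as they do in thresholding.

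**Theorem 5.1.** *Let $1<p<\infty$. On the dyadic tree, for all $N$ and all $f\in L^p(D,\mathbb P)$,*
$$\mathbb E\sup_{\Sigma,T}\|T(f|_{X_N})\|_{L^p(D,\widehat{\mathbb P}_N)}^p\le C\|f\|_{L^p(D,\mathbb P)}^p,$$
*where the supremum runs over all samplet bases and their multipliers.*

The proof rests on a local version of Corollary 3.4. Let $W(\boldsymbol x)$ be the largest coherence among the clusters that contain $\boldsymbol x$ and their siblings.

**Lemma 5.2.** *For any cluster tree and any multiplier, $\|Tf\|_p\le C\|W^2f\|_p$, where $C$ depends only on $p$ and $n_0$.*

*Proof.* By (2.2), we may assume $|X|>n_0$ and discard the parts $T_\tau$ of the leaves. For a non-leaf cluster $\tau$, let $W_\tau$ be the largest coherence among $\tau$, its ancestors and the children of all these clusters. Then $W\ge W_\tau$ on $\tau$.

Write $T=\sum_{i\ge0}T^{(i)}$, where $T^{(i)}$ collects the $T_\tau$ with $2^i\le W_\tau<2^{i+1}$. The part of $T$ on $V_X$ is counted with the root. If $T^{(i)}\ne0$, apply Theorem 3.3 to it with $\mathcal A=\{\tau:W_\tau<2^{i+1}\}$. Lemma 3.2 allows $K=4^{i+1}$.

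For $\nu\in\mathcal B$, every basis vector used by $T^{(i)}$ restricts to an element of $V_\nu$ on $\nu$. The diagonal block is therefore $P_\nu T^{(i)}P_\nu$. By (2.3), its norm on $\ell^1$ is at most $\kappa_\nu^{1/2}\le2^{(i+1)/2}$. By symmetry and interpolation, the same bound holds on $\ell^p$. Altogether, $\|T^{(i)}\|_p\le C2^i$.

Since $T^{(i)}f$ depends only on the values of $f$ on $\{W\ge2^i\}$, we obtain $\|T^{(i)}f\|_p\le C2^{-i}\|W^2f\|_p$. It remains to sum over $i$. ∎

*Proof of Theorem 5.1.* By Lemma 5.2 and exchangeability, the left-hand side is at most $C\,\mathbb E[W(\boldsymbol x_1)^{2p}|f(\boldsymbol x_1)|^p]$. We condition on $\boldsymbol x_1=\boldsymbol x$ and show that $\mathbb E\,W(\boldsymbol x)^{2p}\le C$, uniformly in $\boldsymbol x$ and $N$.

Let $D_j$ be the cell of level $j$ that contains $\boldsymbol x$. Put $N_j:=|X_N\cap D_j|$ and $\ell_j:=N2^{-j}$, and let $J$ be the last level with $\ell_J\ge1$. As $N_j-1$ is binomial with mean at most $\rho_+\ell_j$, we have $\mathbb E\,N_j^{4p}\le C\ell_j^{4p}$ for $j\le J$.

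Let $K_j$ be the largest coherence of the nonempty sets of sites in $D_j$ and in its two halves. Then $W(\boldsymbol x)\le\max_jK_j$ and $K_j\le N_j$. In particular, $K_j\le N_J$ for $j\ge J$.

For $j<J$, Chernoff's inequality shows that each of the three cells contains at least $c\ell_j$ of the sites $\boldsymbol x_2,\ldots,\boldsymbol x_N$, except with probability $Ce^{-c\ell_j}$. Given that a cell contains $n\ge2mk$ of them, Lemma 4.2 gives $\Pr(\eta>t_0)\le e^{-n}$ for a suitable constant $t_0$. After adding the point $\boldsymbol x$ to a cell that contains it, the coherence is still at most $2\eta$. Hence $\Pr(K_j>2t_0)\le Ce^{-c\ell_j}$. The Cauchy–Schwarz inequality now yields
$$\mathbb E\,W(\boldsymbol x)^{2p}\le(2t_0)^{2p}+\mathbb E\,N_J^{2p}+C\sum_{j<J}\ell_j^{2p}e^{-c\ell_j/2}\le C,$$
because the $\ell_j$ form a geometric sequence. ∎

## 6. Conclusions

Samplets on independent random sites do not inherit the unconditionality of their multiwavelet limit uniformly in $N$, once linear polynomials are among the primitives. The loss is a fractional power of a logarithm. It comes from rare clusters whose sites concentrate near a hyperplane, and it is absent on Halton points and, in expectation, for fixed signals.

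On dyadic trees, the freedom in the QR decomposition changes the order of the loss, although it does not affect the unconditionality of the limit. Doubly orthogonal samplets use this freedom in an asymptotically optimal way at linear cost. For Householder samplets, we have determined the order and confined the leading constant to $[4/(3\sqrt3),1]$. Its exact value remains open, as does the case of densities that are not bounded away from zero.
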